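\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\ee}{\mathbf{e}}
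\newcommand{\Nt}{\widetilde{N}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title[Markov approximation of sampled systems with jump noise]{The minimal dimension of Lipschitz Markov approximations to periodically sampled systems with jump noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a nonlinear system in $\BR^n$ which is sampled with period $\delta$ and perturbed by Brownian and Poisson noise of size $\eps$. We ask how many state variables a jump-diffusion needs in order to follow this system on a fixed time interval with root mean square uniform error $r\eps\delta$. The jump-diffusion is driven by the same noise, and its Lipschitz constants and rescaled fluctuations are bounded independently of $\eps$ and $\delta$. For a large constant $r$, $n$ variables suffice. If the feedback reacts to the jumps, then every small fixed $r$ requires order $\log(1/\delta)$ variables. If the jumps seen by the feedback are stable-like of index $\beta\in(0,2)$, then the minimal number has exact order
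\[
r^{-\beta}\,\frac{\log(1/\delta)}{\log(1/r)}
\]
for all small $r\ge C\max(\eps,\delta^\gamma)$, where $\gamma<1/2$ is fixed. The upper bound uses compressed sensing of the jumps. The lower bound replaces an arbitrary Lipschitz equation by the volume-preserving system of its Picard iterates. As a consequence, when $\delta$ is proportional to $\eps$, the known mean square bound $O(\eps)$ in the fluctuation theorem improves to $O(\eps^2)$, and if the feedback reacts to the jumps, no such jump-diffusion of fixed dimension attains a better order.
\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

A feedback law run on a digital device sees the plant only at the sampling instants, and in between it acts on an outdated value. With sampling period $\delta$ and noise of size $\eps$, the state solves the stochastic differential equation ({\sc sde})
\begin{equation}\label{E:sde}
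dY_t=c\big(Y_t,Y_{\delta\lfloor t/\delta\rfloor}\big)\,dt+\eps\sigma(Y_t)\,dW_t+\eps\int_E F(Y_{t-},z)\,\Nt(dt,dz),\qquad Y_0=y_0\in\BR^n,
\end{equation}
where $W$ is a Brownian motion and $\Nt$ is a compensated Poisson random measure. In general $Y$ is not a Markov process. It becomes one when the held value is added to the state, but that variable must be reset about $T/\delta$ times on $[0,T]$. One would like to replace this hybrid description by an ordinary {\sc sde} whose coefficients remain moderate as $\delta\searrow0$.

Dhama and Pahlajani found such a replacement for Brownian noise, for linear systems in \cite{DP1} and for control-affine systems in \cite{DP2}. Dhama \cite{Dh} treated \eqref{E:sde}. Let $\dot y_t=c(y_t,y_t)$, and suppose that $\delta/\eps\to\ell<\infty$. The main result of \cite{Dh} gives a linear jump-diffusion $Z$ such that
\begin{equation}\label{E:known}
\BE\Big[\sup_{0\le t\le T}|Y_t-y_t-\eps Z_t|^2\Big]\le C\eps^2\big(\eps^2+\delta+\varkappa^2\big),\qquad \varkappa\triangleq|\delta/\eps-\ell| .
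\end{equation}
Later work gives uniform-in-time estimates for Brownian noise \cite{DS} and allows random sampling times \cite{IK}. These are upper bounds for particular approximations. We know of no published lower bound for \eqref{E:sde} that applies to a whole class of Markov approximations.

The aim of this paper is to determine how far \eqref{E:known} can be improved if $Z$ may be replaced by any Lipschitz jump-diffusion driven by the same noise. Its coefficients may be nonlinear and may depend on $t$, $\eps$ and $\delta$, and it may carry auxiliary variables. We require that its Lipschitz constants and its mean square size be bounded by a fixed number $L$ (Definition \ref{D:model}). Let $m_L(r)$ be the least dimension in which the root mean square uniform error can be brought down to $r\eps\delta$. For $L$ large enough and $\eps,\delta$ small, we prove the following.
\begin{enumerate}
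\item An error of order $\eps\delta$ is attained in dimension $n$. If the feedback reacts to the jumps, then $m_L(r)$ has order $\log(1/\delta)$ for each small fixed $r$. In that case no fixed dimension gives an error $o(\eps\delta)$.
\item If the jumps seen by the feedback are stable-like of index $\beta\in(0,2)$, and $\gamma\in(0,1/2)$, then
\begin{equation}\label{E:law}
m_L(r)\asymp r^{-\beta}\,\frac{\log(1/\delta)}{\log(1/r)},\qquad C(\eps\vee\delta^\gamma)\le r\le r_0 .
\end{equation}
\item If the feedback reacts to the Brownian noise and $\eps=O(\sqrt\delta)$, then $m_L(r)=\delta^{-1+o(1)}$ for $r=O(\sqrt\delta)$. So the restriction $\gamma<1/2$ cannot be dropped.
\end{enumerate}

Formula \eqref{E:law} is our main result, and each factor in it has a simple meaning. The controller responds to a jump only at the next sampling instant. To reproduce this delay with accuracy $r\eps\delta$, a model must know whether a jump larger than $r$ has occurred in the current sampling interval. There are about $r^{-\beta}$ such jumps. Locating one takes about $\log(1/\delta)$ bits. Finally, one state variable can store or erase only about $\log(1/r)$ bits during $[0,T]$.

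The last assertion is the main difficulty. The model is never asked to recall an old jump, so it could try to erase its memory and use it again. Under the usual Lipschitz condition in $L^2$ of the L\'evy measure, the jump maps need not be injective, and erasure is indeed possible. We bound its extent by running about $\log(1/r)$ Picard iterates of the model side by side. Together they form a triangular system, which preserves volume exactly and so erases nothing. Starting the $i$th iterate from a cube of radius $2^{-i}$ makes the resulting volume estimate sharp.

Several ideas used here come from other subjects. Storing a sparse input stream in a dynamical system by compressed sensing \cite{CT} was proposed by Ganguli and Sompolinsky \cite{GS}, and was proved to work for linear networks by Charles, Yap and Rozell \cite{CYR}. This is the closest precedent for our upper bound. Decoding by Lipschitz extension appears in \cite{CDPW}. Volume arguments are used for linear sparse recovery in \cite{DIPW} and for control under information constraints in \cite{KY}. The link between erasure and loss of phase volume is due to Landauer \cite{La}, and reversible simulation by keeping intermediate results to Bennett \cite{Be}. Additive triangular maps are a standard way to obtain volume-preserving bijections; see \cite{DKB}. Finite-dimensional Markov approximations, and the failure of the Markov property, have also been studied for stochastic Volterra equations \cite{BB,FGW}. There the memory comes from a convolution kernel.

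The paper is arranged as follows. Section \ref{S:Main} states the problem and the results. Section \ref{S:Lower} proves the lower bounds, and Section \ref{S:Upper} constructs the models. Both rely on lemmas whose proofs are collected in Section \ref{S:Lemmas}. Section \ref{S:Conclusion} lists some open questions.

\subsection*{Notation and conventions}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The horizon $T$ is fixed, $0<\eps\le1$, and $0<\delta\le(1\wedge T)/2$. Put
\[
\pi(t)\triangleq\delta\lfloor t/\delta\rfloor,\qquad \rho(t)\triangleq\pi(t)+\delta-t,\qquad \dd\triangleq\lfloor T/\delta\rfloor .
\]
The sampling intervals are $I_j\triangleq[j\delta,(j+1)\delta)\cap[0,T]$, $0\le j\le\dd$. For a process $H$, set
\[
\check H_t\triangleq H_t-H_{\pi(t)},\qquad \|H\|_p\triangleq\Big(\BE\sup_{0\le t\le T}|H_t|^p\Big)^{1/p},\qquad \|H\|\triangleq\|H\|_2 .
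\]
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on $c,\sigma,F,\nu,y_0,T$ and on the parameters declared fixed in a statement. They never depend on $\eps$, $\delta$, $r$ or the dimension of a model.

\subsection*{Preliminaries}
Let $W$ be an $n$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure on $[0,T]\times E$ with intensity $dt\,\nu(dz)$, where $E=\{z\in\BR^n:0<|z|<1\}$ and $\nu$ is a L\'evy measure, possibly infinite. Their augmented filtration is $(\FF_t)$. Almost surely $N$ has no point at a sampling instant, so conventions at these instants play no role.

We use the standard theory of Lipschitz {\sc sde} with jumps \cite[Chapter 6]{Ap}. Doob's $L^2$ inequality and the It\^o isometry hold with constants independent of the dimension, and hence so do the $L^2$ estimates obtained from them by Gronwall's inequality. In $\BR^n$ we also use Kunita's inequality \cite[Theorem 4.4.23]{Ap}: for predictable $h$,
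\[
\Big\|\int_0^\cdot\!\!\int_E h\,d\Nt\Big\|_4^4\lesssim \BE\Big(\int_0^T\!\!\int_E|h|^2\,d\nu\,dt\Big)^2+\BE\int_0^T\!\!\int_E|h|^4\,d\nu\,dt .
\]
If $H$ is a square integrable martingale with no jumps at the sampling instants, then integration by parts on each $I_j$, as in the error analysis of Euler schemes, gives
\begin{equation}\label{E:ibp}
\int_0^t\check H_s\,ds=\int_0^t\rho(s)\,dH_s-\rho(t)\check H_t,\qquad\text{and so}\qquad \Big\|\int_0^\cdot\check H_s\,ds\Big\|\lesssim\delta\|H\| .
\end{equation}
Finally, a real Lipschitz function on a subset of $\BR^q$ extends to $\BR^q$ with the same Lipschitz constant \cite{Mc}.

\section{Problem Statement and Main Results}\label{S:Main}

The following conditions are in force throughout the paper.

\begin{assumption}[Regularity and growth]\label{A:main}
The map $c:\BR^n\times\BR^n\to\BR^n$ is $C^2$. Its Jacobians $D_1c$ and $D_2c$ in the two arguments are bounded, and $D_2c$ is globally Lipschitz. For $x,x'\in\BR^n$ and $p\in\{2,4\}$,
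\begin{gather*}
|\sigma(x)-\sigma(x')|^2+\int_E|F(x,z)-F(x',z)|^2\,\nu(dz)\le C|x-x'|^2,\\
\int_E|F(x,z)|^p\,\nu(dz)\le C(1+|x|^p).
\end{gather*}
\end{assumption}

These are essentially the hypotheses of \cite{Dh}. The bound for $p=2$ replaces the finiteness of $\nu$, which is used in the proofs there. We now describe the admissible approximations.

\begin{definition}[Lipschitz models]\label{D:model}
Let $L\ge1$. An \emph{$L$-system of dimension $m$} is an $\BR^m$-valued process $\Xi$ with $\|\Xi\|\le L$ which solves $\Xi=\cT(\Xi)$, where
\[
\cT(H)_t\triangleq\int_0^tb(s,H_s)\,ds+\int_0^t\varsigma(s,H_s)\,dW_s+\int_0^t\!\!\int_EG(s,H_{s-},z)\,\Nt(ds,dz).
\]
The coefficients are Borel, are square integrable in $t$ or $(t,z)$ at $\xi=0$, and satisfy, for all $t,\xi,\xi'$,
\[
|b(t,\xi)-b(t,\xi')|^2+|\varsigma(t,\xi)-\varsigma(t,\xi')|^2+\int_E|G(t,\xi,z)-G(t,\xi',z)|^2\,\nu(dz)\le L^2|\xi-\xi'|^2 .
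\]
An \emph{$L$-model of dimension $m$} is a process $X_t=x_t+\eps P\Xi_t$, where $\Xi$ is such a system, $x$ is a deterministic c\`adl\`ag path, and $P\in\BR^{n\times m}$ has operator norm at most $L$. All these objects may depend on $\eps$ and $\delta$. For $r\ge0$, with $\min\emptyset=\infty$, set
\[
m_L(r)\triangleq\min\big\{m:\ \|Y-X\|\le r\eps\delta\ \text{for some $L$-model $X$ of dimension $m$}\big\}.
\]
\end{definition}

\begin{remark}[The class of models]
For a suitable fixed $L$, the class contains the process $y+\eps Z$ of \eqref{E:known} and the solution of \eqref{E:sde} with the sampling removed. No regularity in time is required, so a model may use the sampling clock. The bound $\|\Xi\|\le L$ fixes the units of the auxiliary variables. Without it, a large Lipschitz constant could be hidden by rescaling them.
\end{remark}

Let $y$ solve $\dot y_t=c(y_t,y_t)$ from $y_0$, and put
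\[
B_t\triangleq D_2c(y_t,y_t),\qquad A_t\triangleq D_1c(y_t,y_t)+B_t,\qquad v(t,z)\triangleq B_tF(y_t,z).
\]
To first order, a jump with mark $z$ at time $t$ changes the feedback by $\eps v(t,z)$ once it has been sampled. Our bounds involve the two tail functions
\[
\Lambda(r)\triangleq\int_0^T\nu\{z:|v(t,z)|>r\}\,dt,\qquad \overline\Lambda(r)\triangleq\sup_{0\le t\le T}\nu\{z:|v(t,z)|>r\}.
\]
Both are finite for $r>0$. We say that \emph{the feedback reacts to the jumps} if $\Lambda\not\equiv0$.

\begin{theorem}[Lower bound]\label{T:lower}
Suppose that $\Lambda\not\equiv0$, and fix $L\ge1$ and $\gamma\in(0,1/2)$. There are $C,r_0>0$ such that
\[
m_L(r)\ge\frac1C\,\Lambda(Cr)\,\frac{\log(1/\delta)}{\log(1/r)}\qquad\text{whenever}\quad \eps\vee\delta^\gamma\le r\le r_0 .
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{T:upper}
Fix $\gamma\in(0,1/2)$. There are $L_0$ and $C$ such that, for $L\ge L_0$, we have $m_L(C)\le n$, $m_L(0)\le C/\delta$, and
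\[
m_L(Cr)\le C\big(\overline\Lambda(r)+\log(1/r)\big)\log(1/\delta)\qquad\text{whenever}\quad\eps\vee\delta^\gamma\le r\le1/2 .
\]
\end{theorem}

Thus, if $\Lambda\not\equiv0$ and $L\ge L_0$, then for each small fixed $r$ the number $m_L(r)$ has order $\log(1/\delta)$ as $\eps,\delta\searrow0$, at any relative rate. For stable-like jumps we also find the dependence on $r$.

\begin{theorem}[Exact order for stable-like jumps]\label{T:exact}
Suppose that, for some $\beta\in(0,2)$, we have $\Lambda(r)\asymp\overline\Lambda(r)\asymp r^{-\beta}$ for all small $r$. Fix $\gamma\in(0,1/2)$. There is $L_0$ such that, for each fixed $L\ge L_0$, there are $C,r_0>0$ with
\[
\frac1C\,r^{-\beta}\,\frac{\log(1/\delta)}{\log(1/r)}\le m_L(r)\le C\,r^{-\beta}\,\frac{\log(1/\delta)}{\log(1/r)}\qquad\text{whenever}\quad C(\eps\vee\delta^\gamma)\le r\le r_0 .
\]
\end{theorem}

The hypothesis holds, for example, if $\nu(dz)=|z|^{-n-\beta}dz$ on $E$ and $F(x,z)=g(x)z$, where $g$ is a Lipschitz matrix function with $B_tg(y_t)\not\equiv0$. The next result shows that Theorem \ref{T:exact} fails in general for $\gamma=1/2$.

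\begin{theorem}[The end of the range]\label{T:edge}
Suppose that $B_t\sigma(y_t)\not\equiv0$ on $[0,T]$, and fix $L,h\ge1$. For all small $\delta$,
\[
m_L(r)\gtrsim\frac1{\delta\log(1/\delta)}\qquad\text{whenever}\quad\eps\vee r\le h\sqrt\delta .
\]
\end{theorem}

\begin{remark}[Interpretation]
Take $\delta=\eps$, stable-like jumps and $L$ large. An error $C\eps^2$ costs at most $n$ variables. A small constant times $\eps^2$ costs order $\log(1/\eps)$ variables. For $0<s<1/2$, an error $\eps^{2+s}$ costs order $\eps^{-\beta s}$ variables, with no logarithmic factor. If also $B_t\sigma(y_t)\not\equiv0$, the exponent of the cost jumps from $\beta/2$ to $1$ at $s=1/2$. From there on the cost is, up to a logarithm, that of recording every sample.
\end{remark}

We now return to the fluctuation theorem \eqref{E:known}.

\begin{corollary}[Optimal rate in the fluctuation theorem]\label{C:clt}
Suppose that $\delta/\eps\to\ell\in[0,\infty)$ as $\eps\searrow0$, and let
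\begin{equation}\label{E:Z}
Z_t=\int_0^t\Big[A_sZ_s-\frac\ell2B_s\,c(y_s,y_s)\Big]ds+\int_0^t\sigma(y_s)\,dW_s+\int_0^t\!\!\int_EF(y_s,z)\,\Nt(ds,dz).
\end{equation}
Then $\|Y-y-\eps Z\|^2\lesssim\eps^2(\eps^2+\varkappa^2)$ for small $\eps$. Suppose also that $\ell>0$ and $\Lambda\not\equiv0$. Then for each $L\ge1$ there is $c_L>0$ such that, for small $\eps$, every $L$-model $X$ of dimension at most $c_L\log(1/\eps)$ satisfies $\|Y-X\|^2\ge c_L\eps^4$.
\end{corollary}

\begin{remark}[A comparison with earlier work]
The corollary removes the term $\delta$ from \eqref{E:known}. A corresponding term is also present in \cite[Theorem 2.4]{DP2} and \cite[Theorem 2.6]{DS}. When $\delta=\ell\eps$ and $\Lambda\not\equiv0$, the resulting order is optimal among all $L$-models of bounded dimension. In the version of \cite{Dh} that we consulted, the term with $\ell/2$ is printed with a plus sign. The Taylor expansion in that paper gives the minus sign of \eqref{E:Z}, in agreement with \cite{DP2,DS}. Our proofs do not use \eqref{E:known}.
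\end{remark}

All the proofs start from one representation of the fluctuations. Let $y^\delta$ solve \eqref{E:sde} with $\eps=0$, and put
\[
\zeta_t\triangleq\frac{Y_t-y^\delta_t}{\eps},\qquad a(t,x,x')\triangleq\frac{c(y^\delta_t+\eps x,\,y^\delta_{\pi(t)}+\eps x')-c(y^\delta_t,\,y^\delta_{\pi(t)})}{\eps}.
\]
Then
\begin{equation}\label{E:zeta}
\zeta_t=\int_0^ta(s,\zeta_s,\zeta_{\pi(s)})\,ds+M_t,\qquad M_t\triangleq\int_0^t\sigma(Y_s)\,dW_s+\int_0^t\!\!\int_EF(Y_{s-},z)\,\Nt(ds,dz).
\end{equation}
Define also
\[
\bar a(t,x)\triangleq a(t,x,x)-(t-\pi(t))B_tA_tx,\qquad S_t\triangleq\int_0^tB_s\sigma(y_s)\,dW_s+\int_0^t\!\!\int_Ev(s,z)\,\Nt(ds,dz).
\]
The maps $a$ and $\bar a$ vanish at the origin and are Lipschitz in space, uniformly in $t,\eps,\delta$.

\begin{lemma}\label{L:reduction}
We have
\begin{equation}\label{E:reduction}
\zeta_t=\int_0^t\big[\bar a(s,\zeta_s)-\check S_s\big]ds+M_t+\mathsf R_t,\qquad\text{where}\quad\|\mathsf R\|\lesssim\delta(\eps+\sqrt\delta).
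\end{equation}
\end{lemma}

So, up to $\mathsf R$, the memory of the system is the term $\check S$. It is the response that the controller still owes to the noise received since the last sample.

\section{Lower bounds on the dimension}\label{S:Lower}

In this section $X=x+\eps P\Xi$ is an $L$-model of dimension $m$ such that
\begin{equation}\label{E:standing}
\|Y-X\|\le r\eps\delta,\qquad \eps\vee\sqrt\delta\le r\le1/2 .
\end{equation}
Put $J\triangleq\lceil\log_2(1/r)\rceil$. Let $s_j\triangleq(j+\frac12)\delta$ for $0\le j<\dd$, and $s_{-1}\triangleq0$. We write $\omega_j$ for the noise on $(s_{j-1},s_j]$, that is, the increments of $W$ and the points of $N$ in this interval. Since $X$ and $Y$ are strong solutions, \eqref{E:standing} does not depend on the probability space on which the noise is realized.

\subsection{Proofs of Theorems \ref{T:lower} and \ref{T:edge}}
Both theorems follow from the next proposition. It limits the number of independent bits of the noise that can have a large effect on $\check S$.

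\begin{proposition}\label{P:count}
Assume \eqref{E:standing}. Let $\bar\omega$ be a random element, and let $\theta_0,\dots,\theta_{\dd-1}$ be independent $\{0,1\}$-valued variables, independent of $\bar\omega$, with $\BP(\theta_j=1)\le p\le1$. Suppose that each $\omega_j$ is a measurable function of $(\bar\omega,\theta_j)$. Suppose also that, for some unit vector $\ee$,
\[
\ee\cdot\check S_{s_j}=\mathsf a_j+\theta_j\mathsf b_j\quad\text{a.s.},\qquad 0\le j<\dd,
\]
where $\mathsf a_j$ and $\mathsf b_j$ are measurable functions of $\bar\omega$. Then, for all $R\ge1$ and $k>0$,
\[
\BP\big(\#\{j:\theta_j=1,\ \mathsf b_j>Rr\}\ge k\big)\le C_{\ref{P:count}}R^{-2}+p^k(3R)^{m(J+1)} .
\]
The constant $C_{\ref{P:count}}$ depends only on $L$ and the data of \eqref{E:sde} on $[0,T]$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Fix $r_*>0$ with $\Lambda(r_*)>0$. Put $\mu_0=\Lambda(r_*)/(16n)$ and $p_0=\mu_0/(8+4\mu_0)$, and fix $R\ge1$ with $C_{\ref{P:count}}R^{-2}\le p_0/2$. Let $\bar r=\sqrt nRr$. We take $r_0\le1/2$ so small that $2\bar r\le r_*$. Since $\delta^\gamma\le r_0$, decreasing $r_0$ also makes $\delta$ as small as we need. Any $L$-model with error at most $r\eps\delta$ then satisfies \eqref{E:standing}.

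We first find many large jumps in the first halves of the sampling intervals. Assumption \ref{A:main} gives $\int_E|v(t,z)-v(t',z)|^2\nu(dz)\lesssim|t-t'|^2$. As $\bar r^2\ge\delta$, Chebyshev's inequality shows that, for $|t-t'|\le2\delta$,
\[
\nu\{|v(t,\cdot)|>2\bar r\}\le\nu\{|v(t',\cdot)|>\bar r\}+C\delta .
\]
Average this over $t'\in(j\delta,s_j]$ and integrate over $t\in I_j$, or over $t\in I_{\dd-1}\cup I_\dd$ if $j=\dd-1$. Summing over $j<\dd$, we get, for small $\delta$,
\[
\sum_{j<\dd}\int_{j\delta}^{s_j}\nu\{|v(t',\cdot)|>\bar r\}\,dt'\ge\tfrac14\Lambda(2\bar r)-C\delta\ge\tfrac18\Lambda(2\bar r).
\]
Hence there is a signed coordinate vector $\ee$ for which the sets
\[
\cB_j\triangleq\{(t,z):\ j\delta<t\le s_j,\ \ee\cdot v(t,z)>Rr\}
\]
have intensities $\mu_j=\BE N(\cB_j)$ with $\mu\triangleq\sum_j\mu_j\ge\Lambda(2\bar r)/(16n)\ge\mu_0$. Also $\mu_j\lesssim\delta/r^2\le\delta^{1-2\gamma}$, so $\mu_j\le p\triangleq\delta^{1/2-\gamma}$ for small $\delta$.

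Realize the restriction of $N$ to $\cB_j$ as $\theta_j\Pi_j$. Here $\BP(\theta_j=1)=1-e^{-\mu_j}$, and $\Pi_j$ is an independent copy of this restriction conditioned to be nonempty. If $\mu_j=0$, take $\Pi_j=0$. Let $\bar\omega$ consist of $W$, the $\Pi_j$, and the points of $N$ outside $\bigcup_j\cB_j$. The hypotheses of Proposition \ref{P:count} hold with $\mathsf b_j=\int\ee\cdot v\,d\Pi_j$, which exceeds $Rr$ whenever $\mu_j>0$.

The sum $\sum_j\theta_j$ has mean $\bar\mu\ge\mu/2$ and variance at most $\bar\mu$. By the Paley--Zygmund inequality,
\[
\BP\Big(\sum_j\theta_j\ge\mu/4\Big)\ge\frac{\bar\mu^2}{4(\bar\mu^2+\bar\mu)}\ge p_0 .
\]
Proposition \ref{P:count} with $k=\mu/4$ gives $p_0/2\le p^{\mu/4}(3R)^{m(J+1)}$, that is,
\[
m(J+1)\log(3R)\ge\frac\mu4\Big(\frac12-\gamma\Big)\log\frac1\delta-\log\frac2{p_0}.
\]
Since $\mu\ge\mu_0$, the last term is at most half of the preceding one for small $\delta$. As $J+1\lesssim\log(1/r)$ and $\mu\gtrsim\Lambda(2\sqrt nRr)$, the theorem follows.
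\end{proof}

\begin{proof}[Proof of Theorem \ref{T:edge}]
Since $m_L$ is nonincreasing, we may take $r=h\sqrt\delta$. Then \eqref{E:standing} applies for small $\delta$. By continuity there is a unit vector $\ee$ such that $|\ee^\top B_t\sigma(y_t)|$ is bounded away from zero on some interval. The variables
\[
g_j\triangleq\int_{j\delta}^{s_j}\ee^\top B_t\sigma(y_t)\,dW_t,\qquad 0\le j<\dd,
\]
are independent centered Gaussians, and order $1/\delta$ of them have variance $\gtrsim\delta$. Let $\theta_j=\mathbf 1\{g_j>0\}$. Let $\bar\omega$ consist of $N$, the $|g_j|$, and the process $W-\BE[W\,|\,g_0,\dots,g_{\dd-1}]$. The last process is independent of the $g_j$, and the sign of $g_j$ affects only the increments of $W$ in $(j\delta,s_j]$. So Proposition \ref{P:count} applies with $p=1/2$ and $\mathsf b_j=2|g_j|$.

Fix $R\ge1$ with $C_{\ref{P:count}}R^{-2}\le1/4$. The number of $j$ with $g_j>Rh\sqrt\delta/2$ is a sum of independent indicators with mean at least $2c_1/\delta$, for some $c_1>0$. For small $\delta$ it is at least $c_1/\delta$ with probability at least $1/2$. Hence $1/4\le2^{-c_1/\delta}(3R)^{m(J+1)}$. The result follows because $J+1\lesssim\log(1/\delta)$.
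\end{proof}

\subsection{Proof of Proposition \ref{P:count}}
We use two lemmas. The first says that $\check S$ can be read off from the current state of any accurate model.

\begin{lemma}\label{L:read}
Under \eqref{E:standing}, there are deterministic maps $f_j:\BR^m\to\BR^n$, with Lipschitz constants $\lesssim1$, such that
\[
\BE\max_{0\le j<\dd}\big|f_j(\Xi_{s_j})-\check S_{s_j}\big|^2\lesssim r^2 .
\]
\end{lemma}

The second replaces $\Xi$ by a volume-preserving system. Let $u=(u^0,\dots,u^J)$ be independent of everything else and uniformly distributed on
\[
\cU\triangleq\prod_{i=0}^J\frac{2^{-i}}{\sqrt m}[-1,1]^m\subset\BR^{m(J+1)} .
\]
Add $u$ to $\FF_0$, and define $V=(V^0,\dots,V^J)$ by
\[
V^{-1}\triangleq0,\qquad V^i\triangleq u^i+\cT(V^{i-1}),\quad 0\le i\le J .
\]

\begin{lemma}\label{L:lift}
The following hold, with constants independent of $m$, $J$ and $R$.
\begin{enumerate}
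\item[(i)] $\|V^i-\Xi\|\lesssim2^{-i}$ for $-1\le i\le J$.
\item[(ii)] For each $R\ge1$ there is an ellipsoid $\cK\subset\BR^{m(J+1)}$ such that $\vol(\cK)\le(3R)^{m(J+1)}\vol(\cU)$ and $\BP(V_t\notin\cK)\lesssim R^{-2}$ for every $t\le T$.
\item[(iii)] There are jointly measurable maps $\Sigma_j$ such that $V_{s_j}=\Sigma_j(V_{s_{j-1}};\omega_j)$ almost surely. For every $\omega$, the map $\Sigma_j(\,\cdot\,;\omega)$ is a bijection of $\BR^{m(J+1)}$ which has a Borel inverse and preserves volume.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:count}]
By Lemma \ref{L:lift}(iii), we may define $V_{s_j}$ for every value of $(u,\theta,\bar\omega)$ by applying $\Sigma_0,\dots,\Sigma_j$ successively to $u$. Consider the conditions
\begin{equation}\label{E:good}
\max_{j<\dd}\big|\ee\cdot f_j(V^J_{s_j})-\mathsf a_j-\theta_j\mathsf b_j\big|\le\frac{Rr}2,\qquad V_{s_{\dd-1}}\in\cK .
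\end{equation}
Since $2^{-J}\le r$, Lemmas \ref{L:read} and \ref{L:lift} and Chebyshev's inequality show that \eqref{E:good} fails with probability at most $C_{\ref{P:count}}R^{-2}$. Let $\mathcal G$ be the event that \eqref{E:good} holds and that $\#\{j:\theta_j=1,\ \mathsf b_j>Rr\}\ge k$. It remains to bound $\BP(\mathcal G)$.

Condition on $\bar\omega$, which determines the set $\mathcal J=\{j:\mathsf b_j>Rr\}$, and on the $\theta_j$ with $j\notin\mathcal J$. The variables $u$ and $(\theta_j)_{j\in\mathcal J}$ keep their product law. For $\vartheta\in\{0,1\}^{\mathcal J}$, let $\cU_\vartheta$ be the set of $u\in\cU$ for which $\mathcal G$ occurs when $(\theta_j)_{j\in\mathcal J}=\vartheta$. Let $\Sigma^\vartheta$ be the corresponding map $u\mapsto V_{s_{\dd-1}}$. It preserves volume and sends $\cU_\vartheta$ into $\cK$.

We claim that the sets $\Sigma^\vartheta(\cU_\vartheta)$ are pairwise disjoint. Suppose that $\Sigma^\vartheta(u)=\Sigma^{\vartheta'}(u')$, where $u\in\cU_\vartheta$, $u'\in\cU_{\vartheta'}$ and $\vartheta\ne\vartheta'$. Let $j\in\mathcal J$ be the last index at which $\vartheta$ and $\vartheta'$ differ. After time $s_j$ the two trajectories are moved by the same bijections, so they already agree at time $s_j$. By \eqref{E:good}, their common value of $\ee\cdot f_j(V^J_{s_j})$ is within $Rr/2$ of both $\mathsf a_j$ and $\mathsf a_j+\mathsf b_j$. This contradicts $\mathsf b_j>Rr$.

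Therefore $\sum_\vartheta\vol(\cU_\vartheta)\le\vol(\cK)$. If $\cU_\vartheta$ is nonempty, then $\vartheta$ contains at least $k$ ones and so has probability at most $p^k$. The conditional probability of $\mathcal G$ is thus at most
\[
p^k\sum_\vartheta\frac{\vol(\cU_\vartheta)}{\vol(\cU)}\le p^k(3R)^{m(J+1)} .\qedhere
\]
\end{proof}

\section{Construction of the models}\label{S:Upper}

By Lemma \ref{L:reduction}, we have to imitate the integral of $\check S$. We handle the Brownian part and the small jumps by \eqref{E:ibp}, with no extra variables. The large jumps are recorded in compressed form.

\subsection{Proofs of Theorems \ref{T:upper} and \ref{T:exact} and of Corollary \ref{C:clt}}
For a Borel set $\cA\subset[0,T]\times E$, write $\cA_t=\{z:(t,z)\in\cA\}$ and
\[
S^{\cA}_t\triangleq\int_0^t\!\!\int_{\cA_s}v(s,z)\,\Nt(ds,dz),\qquad S^0\triangleq S-S^{\{|v|>r\}} .
\]

\begin{lemma}\label{L:small}
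Fix $\gamma\in(0,1/2)$. If $\delta^\gamma\le r\le1/2$, then $\|\check S^0\|\lesssim r$.
\end{lemma}

\begin{proposition}\label{P:register}
Fix $C_0>0$. Let $0<r\le1/2$, $k\ge0$ and $\alpha\ge1$. Let $\cA\subset\{|v|>r\}$ satisfy, for all $t$,
\[
\nu(\cA_t)\le k,\qquad \alpha^2\int_{\cA_t}|v(t,z)|^2\,\nu(dz)\le C_0 .
\]
Then there is an $L$-system $\Theta$ with $L\lesssim1$ and dimension
\[
\lesssim\big(k+\log(1/r)\big)\Big(1+\frac{\log(1/\delta)}{\log(2\alpha)}\Big),
\]
and a Borel map $\Psi$, $4$-Lipschitz in its second argument and with $\Psi(\cdot,0)$ bounded, such that
\[
\BE\Big(\int_0^T\big|\Psi(t,\Theta_t)-\check S^{\cA}_t\big|\,dt\Big)^2\lesssim r^2\delta^2 .
\]
\end{proposition}

The parameter $\alpha$ is an amplification. Jumps of small total variance can be magnified before they are recorded, and then fewer coordinates are needed.

\begin{proof}[Proof of Theorem \ref{T:upper}]
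Let $\eps\vee\delta^\gamma\le r\le1/2$. Suppose that $\{|v|>r\}$ is partitioned into at most two sets $\cA^i$ to which Proposition \ref{P:register} applies, giving $\Theta^i$ and $\Psi^i$. Let $\xi$ solve
\begin{multline}\label{E:xi}
\xi_t=\int_0^t\Big[\bar a(s,\xi_s)-\sum_i\Psi^i(s,\Theta^i_s)\Big]ds-\int_0^t\rho(s)\,dS^0_s\\
+\int_0^t\sigma(y^\delta_s+\eps\xi_s)\,dW_s+\int_0^t\!\!\int_EF(y^\delta_s+\eps\xi_{s-},z)\,\Nt(ds,dz).
\end{multline}
Subtract this from \eqref{E:reduction} and apply \eqref{E:ibp} to $S^0$. Then $\zeta_t-\xi_t$ is a sum of integrals of Lipschitz differences of $\bar a$, $\sigma$ and $F$, and of the term
\[
\mathsf R_t+\rho(t)\check S^0_t+\sum_i\int_0^t\big[\Psi^i(s,\Theta^i_s)-\check S^{\cA^i}_s\big]ds .
\]
By Lemmas \ref{L:reduction} and \ref{L:small} and Proposition \ref{P:register}, this term has norm $\lesssim r\delta$. Gronwall's inequality gives $\|\zeta-\xi\|\lesssim r\delta$. Since $\|\zeta\|\lesssim1$ by \eqref{E:zeta}, we also have $\|\xi\|\lesssim1$. So $\xi$ and the $\Theta^i$ together form an $L_0$-system with $L_0\lesssim1$, and
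\begin{equation}\label{E:error}
X\triangleq y^\delta+\eps\xi\quad\text{is an $L_0$-model with}\quad\|Y-X\|\lesssim r\eps\delta .
\end{equation}
The single set $\cA=\{|v|>r\}$, with $k=\overline\Lambda(r)$ and $\alpha=1$, gives the displayed bound of the theorem.

Next, omit the $\Theta^i$ from \eqref{E:xi} and replace $S^0$ by $S$. Since $\|\check S\|\lesssim1$, the same argument gives $\|\zeta-\xi\|\lesssim\delta$ for all $\eps$ and $\delta$. Hence $m_{L_0}(C)\le n$.

Finally, adjoin to $\zeta$ the variables $\zeta^j_t=\zeta_{t\wedge(j+1)\delta}-\zeta_{t\wedge j\delta}$, $0\le j\le\dd$. On $I_j$ we have $\zeta_{\pi(t)}=\zeta_t-\zeta^j_t$ and $d\zeta^j=d\zeta$, while the other variables stay constant. The coefficients of this system have Lipschitz constants and values at the origin that are $\lesssim1$. By Gronwall's inequality it is an $L_0$-system, after enlarging $L_0$. Thus $m_{L_0}(0)\le n(\dd+2)$.
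\end{proof}

\begin{proof}[Proof of Theorem \ref{T:exact}]
The lower bound is Theorem \ref{T:lower}. For the upper bound, let $\eps\vee\delta^\gamma\le r\le1/2$, and use \eqref{E:xi} with
\[
\cA^1=\{r<|v|\le\sqrt r\},\qquad \cA^2=\{|v|>\sqrt r\}.
\]
For every $t$,
\[
\int_{\cA^1_t}|v|^2\,d\nu\le\int_0^{\sqrt r}2x\,\overline\Lambda(x)\,dx\lesssim r^{(2-\beta)/2}.
\]
So Proposition \ref{P:register} applies to $\cA^1$ with $k\lesssim r^{-\beta}$ and $\alpha=r^{-(2-\beta)/4}$. It applies to $\cA^2$ with $k\lesssim r^{-\beta/2}$ and $\alpha=1$. Since $r\ge\delta$, the model \eqref{E:error} has dimension
\[
\lesssim r^{-\beta}\,\frac{\log(1/\delta)}{\log(1/r)}+r^{-\beta/2}\log(1/\delta)\lesssim r^{-\beta}\,\frac{\log(1/\delta)}{\log(1/r)} .
\]
Its error is at most $Cr\eps\delta$. Replacing $r$ by $r/C$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:clt}]
Write $Z=Z^0+\ell\eta$, where $Z^0$ solves \eqref{E:Z} with $\ell=0$, and $\dot\eta_t=A_t\eta_t-\frac12B_tc(y_t,y_t)$ with $\eta_0=0$. Let $M^0$ be the martingale part of \eqref{E:Z}. By Lemma \ref{L:reduction}, by \eqref{E:ibp}, and by the estimates \eqref{E:basic} and \eqref{E:linear} below, the process $\zeta-\int_0^\cdot A_s\zeta_s\,ds-M^0$ has norm $\lesssim\eps+\delta$. Hence $\|\zeta-Z^0\|\lesssim\eps+\delta$.

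Since $y^\delta_{\pi(t)}=y^\delta_t-(t-\pi(t))c(y_t,y_t)+O(\delta^2)$, Taylor's formula gives
\[
\frac{d}{dt}(y^\delta_t-y_t)=A_t(y^\delta_t-y_t)-(t-\pi(t))B_tc(y_t,y_t)+O(\delta^2).
\]
The function $B_tc(y_t,y_t)$ is Lipschitz, and $t-\pi(t)-\delta/2$ has mean zero on each complete sampling interval. So their product has integral $O(\delta^2)$ over every $[0,t]$, and Gronwall's inequality yields $\sup_t|y^\delta_t-y_t-\delta\eta_t|\lesssim\delta^2$. Therefore
\[
\frac{Y-y}{\eps}-Z=\zeta-Z^0+\Big(\frac\delta\eps-\ell\Big)\eta+O(\delta^2/\eps).
\]
As $\delta\lesssim\eps$, this proves the first claim. For the second, apply Theorem \ref{T:lower} with $\gamma=1/4$ and a fixed $r\le r_0$ such that $\Lambda(Cr)>0$, and use $\delta\asymp\eps$.
\end{proof}

\subsection{Proof of Proposition \ref{P:register}}
We need the following form of the random matrix construction of compressed sensing. A vector is called $K$-sparse if it has at most $K$ nonzero entries.

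\begin{lemma}\label{L:sparse}
Let $K\ge1$ be an integer and $\alpha\ge1$. There exist
\[
q\le4K+2+\frac{4K\log(\dd+1)}{\log(2\alpha)},
\]
a matrix $\Phi\in\BR^{q\times(\dd+1)}$ whose columns $\phi_0,\dots,\phi_\dd$ have norm at most $\alpha$, and $4$-Lipschitz maps $\psi_j:\BR^q\to\BR$, such that $\psi_j(\Phi w)=w_j$ for all $j$ and all $K$-sparse $w$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:register}]
Put $K=\lceil(1+4T)k+16\log(1/r)\rceil$, and take $\Phi$ and $\psi_j$ from Lemma \ref{L:sparse}. We first introduce a counter which stops the recording before more than $K$ jumps are stored. Let $\nn_t$ be the number of points of $N$ in $\cA$ up to time $t$, and set
\[
\chi_t\triangleq\frac{\nn_t-\BE\nn_t}{\sqrt K},\qquad \varphi_t\triangleq\min\big\{1,(2-2\nn_{t-}/K)^+\big\}.
\]
Since $\BE\nn_T\le Tk\le K/4$, we have $\|\chi\|\le1$. For each $t$, $\varphi_t$ is a $2K^{-1/2}$-Lipschitz function of $\chi_{t-}$, equal to $1$ when $\chi_{t-}=0$.

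Let $w_t$ and $\bar w_t$ be the $(\dd+1)\times n$ matrices whose $j$th rows are, respectively,
\[
\int_{I_j\cap[0,t]}\int_{\cA_s}\varphi_s\,v(s,z)^\top N(ds,dz)\qquad\text{and}\qquad\int_{I_j\cap[0,t]}\int_{\cA_s}v(s,z)^\top\nu(dz)\,ds .
\]
The matrix $\bar w_t$ is deterministic. The matrix $w_t$ has at most $K$ nonzero rows, because $\varphi_s=0$ once $\nn_{s-}\ge K$. Put $Q_t\triangleq\Phi(w_t-\bar w_t)$ and $\Theta\triangleq(\chi,Q)$. The dimension of $\Theta$ is $nq+1$, as required. On $I_j$,
\[
dQ_t=\phi_j\,\varphi_t\int_{\cA_t}v(t,z)^\top\Nt(dt,dz)+\phi_j\,(\varphi_t-1)\int_{\cA_t}v(t,z)^\top\nu(dz)\,dt .
\]
We have $|\phi_j|^2\int_{\cA_t}|v|^2d\nu\le C_0$, and, by the Cauchy--Schwarz inequality, $|\phi_j|\int_{\cA_t}|v|\,d\nu\le\sqrt{C_0K}$. Hence both coefficients are Lipschitz in $\chi$ with constant at most $2\sqrt{C_0}$. Moreover, the martingale part has norm $\lesssim1$, and the drift is bounded by $2\sqrt{C_0}|\chi_{t-}|$. So $\Theta$ is an $L$-system with $L\lesssim1$.

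For $t\in I_j$, define the $i$th component of $\Psi(t,(\chi,Q))$ as
\[
\psi_j\big(\text{$i$th column of }Q+\Phi\bar w_t\big)-(\bar w_t)_{ji}.
\]
This map is $4$-Lipschitz, and $\Psi(\cdot,0)$ is bounded. Each column of $w_t$ is $K$-sparse, so $\Psi(t,\Theta_t)^\top$ is exactly the $j$th row of $w_t-\bar w_t$. Thus
\[
\check S^{\cA}_t-\Psi(t,\Theta_t)=\int_{\pi(t)}^t\int_{\cA_s}(1-\varphi_s)\,v(s,z)\,N(ds,dz).
\]
Since $\varphi\equiv1$ on $\{\nn_T\le K/2\}$, it follows that
\[
\int_0^T\big|\Psi(t,\Theta_t)-\check S^{\cA}_t\big|\,dt\le\delta\,\mathbf 1\{\nn_T>K/2\}\int_{\cA}|v|\,dN .
\]
The exponential Chebyshev inequality gives $\BP(\nn_T>K/2)\le e^{(e-1)Tk-K/2}\le r^8$. The variable $\int_{\cA}|v|\,dN$ has mean $\lesssim1/r$, because $|v|>r$ on $\cA$. By Kunita's inequality its $L^4$ norm is also $\lesssim1/r$. H\"older's inequality now bounds the $L^2$ norm of the right side by $C\delta\,r^2r^{-1}=Cr\delta$.
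\end{proof}

\section{Proofs of Lemmas \ref{L:reduction} through \ref{L:sparse}}\label{S:Lemmas}

We begin with some routine estimates. The coefficients in \eqref{E:zeta} grow linearly in $\zeta$, uniformly in $\eps$ and $\delta$. So the inequalities of Burkholder, Kunita and Gronwall give, for $p\in\{2,4\}$,
\begin{equation}\label{E:basic}
\sup_{t\le T}|y^\delta_t-y_t|\lesssim\delta,\qquad\|\zeta\|_4\lesssim1,\qquad\BE\big[|\check\zeta_s|^p\,\big|\,\FF_{\pi(s)}\big]\lesssim\delta\big(1+|\zeta_{\pi(s)}|^p\big).
\end{equation}
In particular, $\|Y-y\|\lesssim\eps+\delta$. Since $c$ is $C^2$ with bounded first derivatives, $|Dc(x+h)-Dc(x)|\lesssim|h|$ for $x$ in a bounded subset of $\BR^{2n}$ and all $h$. Hence $A_t$ and $B_t$ are Lipschitz in $t$. With $M^0$ the martingale part of \eqref{E:Z}, we also obtain
\begin{equation}\label{E:linear}
|a(t,x,x)-A_tx|\lesssim\delta|x|+\eps|x|^2,\qquad\|M-M^0\|\lesssim\eps+\delta .
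\end{equation}

\begin{proof}[Proof of Lemma \ref{L:reduction}]
Let $\widehat B_s\triangleq D_2c(Y_{\pi(s)},Y_{\pi(s)})$. This matrix is bounded and constant on each $I_j$, and $|\widehat B_s-B_s|\lesssim\delta+\eps|\zeta_{\pi(s)}|$. Put
\begin{align*}
g^1_s&\triangleq a(s,\zeta_s,\zeta_{\pi(s)})-a(s,\zeta_s,\zeta_s)+\widehat B_s\check\zeta_s,\\
g^2_s&\triangleq\int_{\pi(s)}^s\big[B_sA_s\zeta_s-\widehat B_s\,a(s',\zeta_{s'},\zeta_{\pi(s)})\big]ds',\\
H_t&\triangleq\int_0^t\widehat B_{s-}\,dM_s-S_t .
\end{align*}
Then $\check H_s=\widehat B_s\check M_s-\check S_s$. By \eqref{E:zeta}, the identity in \eqref{E:reduction} holds with $\mathsf R_t=\int_0^t(g^1_s+g^2_s-\check H_s)\,ds$. We estimate the three terms in turn.

First,
\[
g^1_s=\int_0^1\big[\widehat B_s-D_2c(Y_s,Y_{\pi(s)}+\lambda\eps\check\zeta_s)\big]\check\zeta_s\,d\lambda .
\]
As $D_2c$ is Lipschitz and $|\check Y_s|\lesssim\delta+\eps|\check\zeta_s|$, we get $|g^1_s|\lesssim\delta|\check\zeta_s|+\eps|\check\zeta_s|^2$. By \eqref{E:basic}, the integral of $\delta|\check\zeta_s|$ over $[0,T]$ has $L^2$ norm $\lesssim\delta^{3/2}$. For the other part, let $U_j=\int_{I_j}|\check\zeta_s|^2ds$. Again by \eqref{E:basic},
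\[
\BE[U_j\,|\,\FF_{j\delta}]\lesssim\delta^2\big(1+|\zeta_{j\delta}|^2\big),\qquad\BE U_j^2\lesssim\delta^3 .
\]
The variables $U_j-\BE[U_j|\FF_{j\delta}]$ are orthogonal, so
\[
\Big\|\sum_jU_j\Big\|_{L^2}\le\sum_j\big\|\BE[U_j\,|\,\FF_{j\delta}]\big\|_{L^2}+\Big(\sum_j\BE U_j^2\Big)^{1/2}\lesssim\delta .
\]
Thus $g^1$ contributes $\lesssim\delta^{3/2}+\eps\delta$ to $\|\mathsf R\|$.

Second, $a(s',\zeta_{s'},\zeta_{\pi(s)})$ differs from $a(s',\zeta_s,\zeta_s)$ by $O(|\check\zeta_{s'}|+|\check\zeta_s|)$. By \eqref{E:linear}, the integrand in $g^2_s$ is therefore
\[
\lesssim|\check\zeta_{s'}|+|\check\zeta_s|+\delta\sup_t|\zeta_t|+\eps\sup_t|\zeta_t|^2 .
\]
This has $L^2$ norm $\lesssim\sqrt\delta+\eps$, so $g^2$ contributes $\lesssim\delta(\sqrt\delta+\eps)$.

Third, $H_t=\int_0^t(\widehat B_{s-}-B_s)\,dM_s+\int_0^tB_s\,d(M-M^0)_s$. The It\^o isometry, \eqref{E:basic} and \eqref{E:linear} give $\|H\|\lesssim\eps+\delta$. By \eqref{E:ibp}, $\check H$ contributes $\lesssim\delta(\eps+\delta)$.
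\end{proof}

\begin{proof}[Proof of Lemma \ref{L:read}]
Write $\tilde\zeta\triangleq(X-y^\delta)/\eps=\tilde x+P\Xi$, where $\tilde x$ is deterministic. Let
\[
\Gamma\triangleq\sup_t|\zeta_t-\tilde\zeta_t|+\sup_t|\mathsf R_t| .
\]
By \eqref{E:standing} and Lemma \ref{L:reduction}, $\|\Gamma\|_{L^2}\lesssim r\delta$. Fix $j<\dd$ and put $t=(j+1)\delta$. Equation \eqref{E:reduction} gives
\begin{equation}\label{E:read}
\int_{s_j}^t\check S_s\,ds=\int_{s_j}^t\bar a(s,\tilde\zeta_s)\,ds-(\tilde\zeta_t-\tilde\zeta_{s_j})+M_t-M_{s_j}+O(\Gamma).
\end{equation}
Let $\Xi^\xi$ solve the equation of the model from the point $\xi$ at time $s_j$, and define
\[
f_j(\xi)\triangleq\frac2\delta\Big\{\BE\int_{s_j}^t\big[\bar a(s,\tilde x_s+P\Xi^\xi_s)-Pb(s,\Xi^\xi_s)\big]ds-\tilde x_t+\tilde x_{s_j}\Big\}.
\]
Since $\BE|\Xi^\xi_s-\Xi^{\xi'}_s|^2\lesssim|\xi-\xi'|^2$ and $t-s_j=\delta/2$, the Lipschitz constant of $f_j$ is $\lesssim1$.

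Now condition \eqref{E:read} on $\FF_{s_j}$. The left side becomes $\frac\delta2\check S_{s_j}$, because $S$ is a martingale. On the right side, the increments of $M$ and of the martingale part of $\Xi$ disappear. The Markov property of $\Xi$ then yields
\[
\big|f_j(\Xi_{s_j})-\check S_{s_j}\big|\lesssim\delta^{-1}\BE[\Gamma\,|\,\FF_{s_j}] .
\]
Doob's inequality for the martingale $\BE[\Gamma|\FF_s]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:lift}]
(i) The Cauchy--Schwarz inequality, Doob's inequality and the It\^o isometry give
\[
\BE\sup_{s\le t}|\cT(H)_s-\cT(H')_s|^2\le3(T+4)L^2\int_0^t\BE\sup_{s'\le s}|H_{s'}-H'_{s'}|^2\,ds .
\]
Let $\lambda=48(T+4)L^2$ and $[H]^2\triangleq\sup_{t\le T}e^{-\lambda t}\BE\sup_{s\le t}|H_s|^2$. The norm $[\,\cdot\,]$ is equivalent to $\|\cdot\|$, and $\cT$ contracts it by the factor $1/4$. Since $|u^i|\le2^{-i}$ and $\Xi=\cT(\Xi)$,
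\[
[V^i-\Xi]\le2^{-i}+\tfrac14[V^{i-1}-\Xi],\qquad[V^{-1}-\Xi]\le L .
\]
By induction, $[V^i-\Xi]\le(2+L)2^{-i}$.

(ii) With the convention $x^{-1}=0$, let
\[
\cK\triangleq\Big\{(x^0,\dots,x^J):\ \sum_{i=0}^J4^i|x^i-x^{i-1}|^2\le R^2(J+1)\Big\}.
\]
By (i), $4^i\,\BE|V^i_t-V^{i-1}_t|^2\lesssim1$, so Markov's inequality gives $\BP(V_t\notin\cK)\lesssim R^{-2}$. The map $(x^i)\mapsto(x^i-x^{i-1})$ has determinant one. The unit ball of $\BR^q$ has volume at most $(2\pi e/q)^{q/2}\le(5/\sqrt q)^q$. Taking $q=m(J+1)$, we find
\[
\vol(\cK)\le\Big(\frac{5R}{\sqrt m}\Big)^{m(J+1)}\prod_{i=0}^J2^{-im},\qquad\text{while}\qquad\vol(\cU)=\Big(\frac2{\sqrt m}\Big)^{m(J+1)}\prod_{i=0}^J2^{-im}.
\]

(iii) On $(s_{j-1},s_j]$, the process $V^i-V^i_{s_{j-1}}$ is a sum of Lebesgue and stochastic integrals whose integrands involve only $V^{i-1}$. By induction on $i$, it is measurable with respect to the completed $\sigma$-field generated by $V^0_{s_{j-1}},\dots,V^{i-1}_{s_{j-1}}$ and $\omega_j$. Hence there are jointly measurable maps $h^i_j$ such that
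\[
V^i_{s_j}=V^i_{s_{j-1}}+h^i_j\big(V^0_{s_{j-1}},\dots,V^{i-1}_{s_{j-1}};\omega_j\big)\quad\text{a.s.}
\]
Let $\Sigma_j(x;\omega)$ have $i$th block $x^i+h^i_j(x^0,\dots,x^{i-1};\omega)$. For fixed $\omega$, this is a composition of $J+1$ maps, applied in the order $i=J,\dots,0$. Each of them translates one block by a Borel function of the other blocks. Such a map is a bijection with a Borel inverse, and it preserves volume by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:small}]
Let $\lambda=r^{-1}\log(r^2/\delta)$, so that $\lambda\ge(1-2\gamma)r^{-1}\log(1/\delta)$ and $e^{\lambda r}/r^2=1/\delta$. The exponential series shows that $\lambda^2/2\le1/\delta$, and that $e^{\lambda x}-1-\lambda x\le x^2/\delta$ for $|x|\le r$. The martingale $S^0$ has independent increments, and its jumps have size at most $r$. For a unit vector $\ee$ and $t\in I_j$, the L\'evy--Khintchine formula therefore gives
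\[
\BE\exp\big(\lambda\,\ee\cdot\check S^0_t\big)\le\exp\Big(\frac1\delta\int_{I_j}\Big[|B_s\sigma(y_s)|^2+\int_E|v(s,z)|^2\nu(dz)\Big]ds\Big)\lesssim1 .
\]
Apply Doob's maximal inequality on each $I_j$, and take a union bound over $j$ and the signed coordinate vectors. This gives
\[
\BP\Big(\sup_{t\le T}|\check S^0_t|>\sqrt n\,x\Big)\lesssim\delta^{-1}e^{-\lambda x},\qquad x>0 .
\]
Integrating the tail, we obtain $\|\check S^0\|\lesssim\lambda^{-1}\log(1/\delta)\lesssim r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:sparse}]
Let $h=2K+\lceil2K\log(\dd+1)/\log(2\alpha)\rceil$ and $q=2h$. Choose the columns independently and uniformly in the ball of radius $\alpha$ in $\BR^{2h}$. Let $\kappa_h$ be the volume of the unit ball of $\BR^h$. The unit ball of $\BR^{2h}$ contains a product of two balls of radius $2^{-1/2}$, so $\kappa_{2h}\ge2^{-h}\kappa_h^2$. Hence a column lies within distance $1/4$ of a given subspace of dimension at most $h$ with probability at most
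\[
\frac{\kappa_h4^{-h}\cdot\kappa_h\alpha^h}{\kappa_{2h}\,\alpha^{2h}}\le(2\alpha)^{-h}.
\]
There are at most $(\dd+1)^{2K}$ ways to choose one column and a set of fewer than $2K$ other columns, and $(\dd+1)^{2K}(2\alpha)^{-h}<1$. So there is a realization in which every column is at distance more than $1/4$ from the span of any such set. For this realization, $|\Phi w|\ge|w_j|/4$ for all $j$ and all $2K$-sparse $w$. It follows that $\Phi w\mapsto w_j$ is well defined and $4$-Lipschitz on the image of the $K$-sparse vectors. We take $\psi_j$ to be a $4$-Lipschitz extension of this map to $\BR^q$.
\end{proof}

\section{Conclusions and future research directions}\label{S:Conclusion}

When the feedback reacts to the jumps, $\eps\delta$ is the best order of accuracy that a Lipschitz model of fixed dimension can reach for \eqref{E:sde}. For $\delta=\ell\eps$, the linear equation \eqref{E:Z} already reaches it. Higher accuracy has to be paid for in dimension, and for stable-like jumps \eqref{E:law} gives the cost up to constants.

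Several questions remain open. For a general L\'evy measure, Theorems \ref{T:lower} and \ref{T:upper} do not match in their dependence on $r$, and in Theorem \ref{T:edge} a factor $\log(1/\delta)$ separates the lower bound from the upper bound $C/\delta$. We have not determined the exact order for $r\ll\eps$, where the second derivatives of $c$ enter the remainder in Lemma \ref{L:reduction}. We have kept $L$ fixed, and the optimal exchange between dimension and stiffness is unknown. Finally, Lemma \ref{L:read} uses the fact that the model and the system are driven by the same noise. It would be interesting to know whether fewer variables suffice when their laws may be coupled arbitrarily.

\begin{thebibliography}{CDPW22}

\bibitem[App09]{Ap} D. Applebaum, \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed., Cambridge University Press, 2009.

\bibitem[BB21]{BB} C. Bayer and S. Breneis, Markovian approximations of stochastic Volterra equations with the fractional kernel, arXiv:2108.05048.

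\bibitem[Ben73]{Be} C. H. Bennett, Logical reversibility of computation, \emph{IBM J. Res. Develop.} 17 (1973), 525--532.

\bibitem[CT06]{CT} E. J. Cand\`es and T. Tao, Near-optimal signal recovery from random projections: universal encoding strategies?, \emph{IEEE Trans. Inform. Theory} 52 (2006), 5406--5425.

\bibitem[CYR13]{CYR} A. S. Charles, H. L. Yap and C. J. Rozell, Short term memory capacity in networks via the restricted isometry property, arXiv:1307.7970.

\bibitem[CDPW22]{CDPW} A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, Optimal stable nonlinear approximation, \emph{Found. Comput. Math.} 22 (2022), 607--648.

\bibitem[Dha22]{Dh} S. S. Dhama, Asymptotic analysis of dynamical systems driven by Poisson random measures with periodic sampling, arXiv:2207.08388.

\bibitem[DP20]{DP1} S. Dhama and C. D. Pahlajani, Approximation of linear controlled dynamical systems with small random noise and fast periodic sampling, arXiv:2001.07057.

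\bibitem[DP22]{DP2} S. Dhama and C. D. Pahlajani, Fluctuation analysis for a class of nonlinear systems with fast periodic sampling and small state-dependent white noise, arXiv:2205.09395.

\bibitem[DS24]{DS} S. S. Dhama and K. Spiliopoulos, Uniform-in-time bounds for a stochastic hybrid system with fast periodic sampling and small white-noise, arXiv:2404.18242.

\bibitem[DKB14]{DKB} L. Dinh, D. Krueger and Y. Bengio, NICE: non-linear independent components estimation, arXiv:1410.8516.

\bibitem[DIPW10]{DIPW} K. Do Ba, P. Indyk, E. Price and D. P. Woodruff, Lower bounds for sparse recovery, in \emph{Proceedings of the 21st ACM--SIAM Symposium on Discrete Algorithms}, 2010.

\bibitem[FGW25]{FGW} M. Friesen, S. Gerhold and K. Wiedermann, Failure of the Markov property for stochastic Volterra equations, arXiv:2512.08926.

\bibitem[GS10]{GS} S. Ganguli and H. Sompolinsky, Short-term memory in neuronal networks through dynamical compressed sensing, in \emph{Advances in Neural Information Processing Systems} 23, 2010.

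\bibitem[IK26]{IK} S. R. Iyer and V. Kumar, Fast random sampling and small noise analysis for stochastic control models, arXiv:2603.16399.

\bibitem[KY19]{KY} C. Kawan and S. Y\"uksel, Invariance properties of controlled stochastic nonlinear systems under information constraints, arXiv:1901.02825.

\bibitem[Lan61]{La} R. Landauer, Irreversibility and heat generation in the computing process, \emph{IBM J. Res. Develop.} 5 (1961), 183--191.

\bibitem[McS34]{Mc} E. J. McShane, Extension of range of functions, \emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

\end{thebibliography}

\end{document}
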